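# Bounded Memory Span and the Limits of Universal Inquiry

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper concerns scientists who sample individuals at random from a first-order structure and can keep only a few of them at hand. We show that this restriction destroys the universal inductive inference machine, and we measure how badly. We first explain the question, then relate it to earlier work and summarize the answers.

### 1.1 Universality and memory

The model-theoretic results of [Osherson *et al.*, 1994], hereafter OWJM, assign computability a surprisingly small role in inquiry. Suppose that a scientist knows a first-order theory $T$ and must determine in the limit whether a sentence $\theta$ is true. Suppose that some scientist, computable or not, has a positive chance of success under some sampling distribution of full support, and no chance of settling on a falsehood. Then a fixed Turing machine, with $T$ as oracle, succeeds on every presentation of every model of $T$. This is Corollary (50) of OWJM, which extends [Osherson *et al.*, 1991].

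The scientists in this theorem can compare each new individual with all those seen before. Section 10 of OWJM lists the absence of memory limitation among the defects of the paradigm. We therefore ask how much of the theorem survives when at most $k$ individuals can be carried from one observation to the next. We call $k$ the *span*. The scientist may keep unlimited notes, but she learns how two individuals are related only by having both before her at once. Since the notes are free, our lower bounds also apply to scientists whose notes are restricted.

### 1.2 Earlier work

Bounds on stored examples are familiar in language identification [Lange & Zeugmann, 1996], and have recently been studied for language generation [Kleinberg *et al.*, 2026]. Proposition (12) of OWJM records that memory limitation and computability can jointly obstruct identification when neither does so alone. For languages, however, computability is already a restriction, so there is no universal machine to lose. Restricted first-order scientists appear in [Gaifman *et al.*, 1990].

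Our notion of span resembles the registers of [Kaminski & Francez, 1994]. It is closer still to the strong memory bound of [Adar & Fischer, 2024], whose distribution testers may query only the samples they have kept. Those authors use parity constructions to separate successive memory bounds by query complexity. Our separations concern whether success is possible at all, and with what oracle.

Two borrowed tools are central below. The first is the parity construction of [Cai *et al.*, 1992], in the form used by [Roberson, 2022], together with its analysis by graph searching [Dawar & Richerby, 2007]. Its connection with pathwidth is known for homomorphism counts [Seppelt, 2024, Neuen & Seppelt, 2026], and Lemma (13) adapts this connection to sampling. A relative of Proposition (5), for counting logic and treewidth, appears in [Göbel *et al.*, 2023]. The second tool is the $F_\sigma$ criterion for hypothesis testing of [Dembo & Peres, 1994], of which Lemma (11) is a version. The main new construction is a finite theory in which a parity can be concealed in standard models but is exposed in every nonstandard model, whatever the sampling distribution.

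### 1.3 Scope of the paper

Section 2 defines the paradigm. Section 3 finds the exact span needed, under unknown sampling distributions and no background theory, for each Boolean combination of positive existential sentences.

Section 4 contains the main theorem. For every $K\ge1$ and every hyperarithmetical oracle, there is a finitely axiomatized problem that some scientist solves with span 1, but that no machine with the oracle solves with span $K$. The result is sharp, since a problem of this kind that is solvable with a given span always has a hyperarithmetical solution of that span. Moreover, solvability with any fixed positive span is $\Pi^1_1$-complete, whereas unrestricted solvability is recursively enumerable. Proofs are collected in the appendix.

## 2 Basic concepts

### 2.1 Structures, data, success

Vocabularies are finite and relational, and include identity. A vocabulary is *binary* if its symbols have at most two places. All structures have a fixed countably infinite domain $\mathbf D$, which we identify with other countably infinite sets as convenient. The class of such models of $T$ is $mod(T)$. The natural numbers are denoted by $N$.

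A *presentation* is a sequence $d_1,d_2,\dots$ onto $\mathbf D$. Given a structure $\mathcal S$ and a finite set $I$ of indices, the *diagram* of $(d_i)_{i\in I}$ is the set of atomic and negated atomic formulas in the variables $v_i$, $i\in I$, that hold in $\mathcal S$ when $v_i$ denotes $d_i$. At round $t$, an unrestricted scientist sees the diagram of $(d_1,\dots,d_t)$ and conjectures a sentence. She *converges* to a sentence if she conjectures it at all but finitely many rounds.

Let $\mathbf P$ be the class of distributions on $\mathbf D$ that give each individual positive probability. Let $X$ be a set of sentences, and let the $d_i$ be drawn independently from $P\in\mathbf P$. Following OWJM, we use three criteria of success.

- A scientist *$X$-solves $mod(T)$ on $P$* if, in each $\mathcal S\in mod(T)$, she almost surely converges to a true member of $X$.
- She does so *on $\mathbf P$* if she does so on every $P\in\mathbf P$.
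- She does so on $P$ *with positive probability* if, in each $\mathcal S\in mod(T)$, she converges to a true member of $X$ with positive probability and to a false sentence with probability 0.

### 2.2 Span

**(1) DEFINITION:**

(a) A *record* is a sequence $(I_1,\tau_1,\dots,I_n,\tau_n)$ such that $I_1=\{1\}$, $t\in I_t\subseteq I_{t-1}\cup\{t\}$ for $t>1$, and $\tau_t$ is a diagram in the variables indexed by $I_t$. It is a *$k$-record* if every $I_t$ has at most $k+1$ members.

(b) A *selective scientist* is a function, possibly partial, that maps such a record to a conjecture and a set $J\subseteq I_n$. At the next round she inspects the draws indexed by $I_{n+1}=J\cup\{n+1\}$, and their diagram is added to the record. If the function is undefined on the current record, she does not converge.

(c) She has *span $k$* if always $|J|\le k$. She is *finite-state* if her conjectures and selections are produced by a finite automaton that reads the successive diagrams, with variables renumbered in order.

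An unrestricted scientist can imitate any selective one.

### 2.3 Why the data must be random

For languages, OWJM (9) shows that memory limitation is harmless when each datum recurs infinitely often. Call a presentation with this property *fat*. In the first-order setting, fatness does not even allow a scientist of bounded span to find a single edge.

**(2) PROPOSITION:** Let the vocabulary consist of one two-place symbol $R$, and let $\theta=\exists x\exists y\,Rxy$. Suppose that a selective scientist converges to the true member of $\{\theta,\neg\theta\}$ on every fat presentation of every structure. Then, on every fat presentation of the structure with empty $R$, the number of individuals she retains tends to infinity.

Under sampling, some finite span is always enough.

**(3) PROPOSITION:** If an unrestricted scientist $X$-solves $mod(T)$ on some $P\in\mathbf P$, then a finite-state scientist of some finite span $X$-solves $mod(T)$ on $\mathbf P$.

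So each solvable elementary problem has a least span. We ask what it is, and whether a machine can attain it.

## 3 How much span is needed?

The *graph* of a finite structure $H$ joins distinct elements that occur together in a tuple of some relation. A *path decomposition* of a graph is a sequence of vertex sets, called bags, such that each edge lies within a bag and each vertex belongs to a nonempty interval of bags. The *pathwidth* is the least $k$ for which bags of size at most $k+1$ suffice. Connectedness and pathwidth of $H$ refer to its graph. We call $H$ a *core* if all its endomorphisms are automorphisms.

Let $[H]$ be the existentially quantified conjunction of atoms which says that $H$ maps homomorphically into the ambient structure. Every positive existential sentence is equivalent to a disjunction of such sentences.

**(4) DEFINITION:** Let $\theta$ be a Boolean combination of positive existential sentences. Its *width* is the least $k$ such that $\theta$ is equivalent, in structures on $\mathbf D$, to a Boolean combination of sentences $[H]$ with $H$ of pathwidth at most $k$.

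**(5) PROPOSITION:** Let $\theta$ be a Boolean combination of positive existential sentences. Some scientist of span $k$ $\{\theta,\neg\theta\}$-solves $mod(\emptyset)$ on $\mathbf P$ if and only if $k$ is at least the width of $\theta$. In that case a finite-state scientist does so. If $H$ is a connected core, the width of $[H]$ is the pathwidth of $H$.

**(6) EXAMPLE:** If $H$ is the complete graph on $n$ vertices, then $[H]$ requires span exactly $n-1$. If $H$ is a tree in which each node has its own unary predicate, then $H$ is a core and $[H]$ can be written with two variables. Since trees have unbounded pathwidth, no single span suffices for all these two-variable sentences.

## 4 Span and computability

For the problems of Section 3, a finite automaton attains the least span. A finite background theory changes this completely.

**(7) THEOREM:** Let $K\ge1$. There are a binary vocabulary, a positive existential sentence $\theta$, and a computable $P\in\mathbf P$ with the following property. Put $X=\{\theta,\neg\theta\}$. For every hyperarithmetical $B\subseteq N$ there is a finite theory $T$ such that:

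(a) some scientist of span 1 $X$-solves $mod(T)$ on $\mathbf P$;

(b) some finite-state scientist of span $K+1$ $X$-solves $mod(T)$ on $\mathbf P$;

(c) no scientist of span $K$ that is partial recursive in $B$ $X$-solves $mod(T)$ on $P$, even with positive probability.

The machine in (c) may be designed for $T$ and $P$. Since finite theories are recursive, we obtain the following contrast with OWJM (44) and (50).

**(8) COROLLARY:** Let $K\ge 1$, and let $X$ be as in (7). For every oracle machine $M$, even one supplied with an additional hyperarithmetical oracle, there is a finite $T$ such that $mod(T)$ is $X$-solvable on $\mathbf P$ with span 1, but $M^T$ is not a scientist of span $K$ that $X$-solves it on $\mathbf P$.

The theorem extends to no oracle that computes all hyperarithmetical sets.

**(9) PROPOSITION:** Let $T$ be recursively enumerable, and let $\theta$ be any sentence. If some scientist of span $k$ $\{\theta,\neg\theta\}$-solves $mod(T)$ on $\mathbf P$, then a total hyperarithmetical scientist of span $k$ does so.

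By OWJM (37) and (44), an unrestricted scientist can $\{\theta,\neg\theta\}$-solve $mod(T)$ on $\mathbf P$ just in case $\theta$ and $\neg\theta$ are both equivalent in $mod(T)$ to $\exists\forall$ sentences. For finite $T$ this condition is recursively enumerable. No criterion of comparable simplicity exists for a fixed positive span.

**(10) PROPOSITION:** Fix $k\ge1$. The set of pairs $(T,\theta)$, with $T$ finite and the vocabulary binary, such that $mod(T)$ is $\{\theta,\neg\theta\}$-solvable on $\mathbf P$ with span $k$, is $\Pi^1_1$-complete.

Here is the idea behind (7). The sentence $\theta$ reports a parity that is invisible at span $K$ when the sampling distribution is sufficiently symmetric. Each model of $T$ contains some arithmetic and a marked number $n$. If the arithmetic is standard, the parity tells whether $n$ belongs to a complicated set. A scientist who cannot see the parity must therefore know the set.

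The obstacle is compactness. The theory also has nonstandard models, in which knowledge of the set is useless, and clause (a) requires success in these too. We attach to the parity gadget towers of finite groups, with a level for each positive number. An individual on a nonstandard level has positive probability, and this weight cannot be spread evenly over arbitrarily large standard levels. Its presence thus breaks the symmetry. The groups are chosen so that the break can be traced back to the gadget while holding one individual at a time.

## 5 Concluding remarks

OWJM take their universal machine to show one sense in which attainable knowledge is unaffected by whether thought can be simulated by a computer. Theorem (7) shows that this conclusion depends on letting the machine retain more individuals than its rival. Proposition (3) shows that, for each problem, finitely many more are enough.

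Our results have limits. The vocabulary and sentence in (7) depend on $K$, and the theories are built for the purpose. The lower bounds in (5), (7) and (10) use distributions under which certain individuals have exactly equal probability. We make no claim about paradigms that exclude such distributions.

## 6 Appendix: Proofs

### 6.1 Proof of Proposition (2)

Fix a fat presentation of the structure with empty $R$. A *stay* of an individual $x$ is an interval $[s,t]$ of rounds such that $x$ is drawn at round $s$ without being already held, is retained after rounds $s,\dots,t-1$, and is not retained after round $t$. If there are only finitely many stays, fatness implies that every individual is eventually retained forever, and we are done.

Otherwise, since at most one stay begins at each round, we can choose infinitely many disjoint stays. Choose them so far apart that the first $j$ members of $\mathbf D$ are all drawn between the $j$th stay and the next. Add two individuals $a,b$ to the domain, and let $R=\{(a,b)\}$. During the $j$th chosen stay, replace every draw of its individual by $a$ if $j$ is odd and by $b$ if $j$ is even. The resulting presentation is fat.

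By induction on rounds, the record is unchanged. Indeed, any altered draws under inspection belong to the current stay, and they comprise all the inspected draws of its individual. So equalities are preserved, and $a$ and $b$ are never inspected together. The scientist therefore converges to $\neg\theta$, which is now false. ∎

### 6.2 Proof of Proposition (3)

By OWJM (43), every member of $mod(T)$ satisfies an $\exists\forall$ sentence that implies, in $mod(T)$, some member of $X$. By compactness and the Löwenheim–Skolem theorem, finitely many such sentences cover $mod(T)$. Call them $\exists\bar x\forall\bar y\,\chi_j$, with consequences $\theta_j\in X$.

The scientist cycles through the indices $j$. At index $j$ she conjectures $\theta_j$, draws and keeps a tuple $\bar x$, and tests $\chi_j$ on successive fresh tuples $\bar y$. At the first failure she releases everything and passes to the next index. This requires finitely many states and bounded span.

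A tuple that is not a witness is almost surely refuted, and a witness never is. Each cycle has probability bounded away from 0 of selecting a witness. So she almost surely settles on a witness, and the corresponding $\theta_j$ is true. ∎

### 6.3 Profiles

The *$k$-profile* of $(\mathcal S,P)$ assigns to each $k$-record $(I_1,\tau_1,\dots,I_n,\tau_n)$ the probability that $(d_i)_{i\in I_t}$ has diagram $\tau_t$ for all $t\le n$. It is a point of the compact cube $Q_k=[0,1]^{\{k\text{-records}\}}$.

Let $\Psi$ have span $k$. The probability of an event concerning her first $n$ conjectures is a finite sum of coordinates of the profile. The sum ranges over the records of length $n$ that follow her selections and produce the event. It defines a continuous function on all of $Q_k$. In particular, the profile determines the probability that $\Psi$ converges to a given sentence.

Write $\theta^1=\theta$ and $\theta^0=\neg\theta$. Given $T,\theta,k$, let $\Lambda_b$ be the set of $k$-profiles of pairs $(\mathcal S,P)$ with $\mathcal S\in mod(T\cup\{\theta^b\})$ and $P\in\mathbf P$.

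**(11) LEMMA:** $mod(T)$ is $\{\theta,\neg\theta\}$-solvable on $\mathbf P$ with span $k$ if and only if there are $F_\sigma$ sets $U_0,U_1\subseteq Q_k$ with $\Lambda_b\subseteq U_b$ and $U_b\cap\Lambda_{1-b}=\emptyset$. If both sets are $\Sigma^0_2$ in an oracle, the scientist can be taken total and recursive in that oracle.

*Proof:* Given a successful scientist, let $U_b$ consist of the points for which there is $s$ such that, for all $t\ge s$, the probability of conjecturing $\theta^b$ throughout rounds $s,\dots,t$ is at least $1/2$. These sets are as required.

Conversely, write each $U_b$ as a countable union of closed sets, and label these sets $b$. List all the labelled sets so that each occurs infinitely often. For each, fix an enumeration of rational open boxes whose union is its complement.

A closed set $C$ is tested in stages $s=1,2,\dots$. At stage $s$, estimate the first $s$ coordinates of the true profile $\lambda$. A coordinate is estimated by repeatedly following the selections of its record on fresh draws, which requires only span $k$. Use enough repetitions, by Chebyshev's inequality, that all errors are at most $2^{-s}$ with probability at least $1-2^{-s-1}$. Reject $C$ if some box enumerated within $s$ steps contains every point of $Q_k$ that is within $2^{-s}$ of the estimates on these coordinates.

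If $\lambda\in C$, then with probability at least $1/2$ all estimates are accurate and $C$ is never rejected. If $\lambda\notin C$, then by the Borel–Cantelli lemma the estimates are almost surely accurate from some stage on, and $C$ is rejected.

The scientist tests the listed sets in turn, moving on at each rejection. She conjectures $\theta^b$ while testing a set labelled $b$. Infinitely many entries of the list contain $\lambda$, so almost surely she remains forever with one that does. Its label is correct because $U_b$ misses $\Lambda_{1-b}$. The procedure is recursive in the enumerations. ∎

### 6.4 Concealing a parity

We use the theorem that $k+1$ searchers can capture an invisible fugitive in a graph only if its pathwidth is at most $k$ [Bienstock *et al.*, 1991, Section 5]. Applied to the searcher positions $\emptyset,C_1,C_1\cap C_2,C_2,\dots,C_n$, it gives the following.

**(12) FACT:** Let $G$ have pathwidth greater than $k$, and let $C_1,\dots,C_n$ be sets of at most $k+1$ vertices. There are vertices $w_t\notin C_t$ such that, for each $t<n$, some path from $w_t$ to $w_{t+1}$ avoids $C_t\cap C_{t+1}$.

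**(13) LEMMA:** Let $G$ be a finite connected graph of pathwidth greater than $k$, and let $P\in\mathbf P$. Suppose that some individuals are assigned a vertex of $G$, called their *site*. Let $\mathcal S$ and $\mathcal S_v$, for $v$ a vertex of $G$, be structures such that:

(a) $\mathcal S_v$ agrees with $\mathcal S$ on tuples having no member of site $v$;

(b) for each edge $uv$, some isomorphism from $\mathcal S_u$ to $\mathcal S_v$ preserves $P$ and sites, and moves only individuals of site $u$ or $v$.

Then every $(\mathcal S_v,P)$ has the same $k$-profile as $(\mathcal S,P)$.

*Proof:* Fix a $k$-record of length $n$. Also fix, for each of the $n$ draws, its site or the fact that it has none. Let $\Omega$ be the set of sequences $(d_1,\dots,d_n)$ that fit this specification. It suffices to show that the sequences in $\Omega$ producing the record have the same total probability in $\mathcal S_v$ as in $\mathcal S$. By (b) and connectedness, the former probability does not depend on $v$.

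Let $C_t$ be the set of sites of the draws indexed by $I_t$, and take $w_1,\dots,w_n$ from (12). Composing the maps in (b) along the paths gives isomorphisms $f_t:\mathcal S_{w_t}\to\mathcal S_{w_{t+1}}$. Each $f_t$ fixes the individuals with no site and those with site in $C_t\cap C_{t+1}$. Let $h_1$ be the identity and $h_{t+1}=f_t\circ h_t$. Then
$$(d_1,\dots,d_n)\longmapsto(h_1d_1,\dots,h_nd_n)$$
is a probability-preserving bijection of $\Omega$.

If $i\in I_t$, then $i\in I_r\cap I_{r+1}$ whenever $i\le r<t$, so $h_td_i=h_id_i$. Hence the diagram of $(d_i)_{i\in I_t}$ in $\mathcal S_{w_1}$ equals that of $(h_id_i)_{i\in I_t}$ in $\mathcal S_{w_t}$. Since $w_t\notin C_t$, clause (a) shows that the latter tuple has the same diagram in $\mathcal S$. So the bijection matches the sequences producing the record in $\mathcal S_{w_1}$ with those producing it in $\mathcal S$. ∎

We apply the lemma to the parity construction of [Cai *et al.*, 1992]. Let $G$ be connected, with at least one edge. At each vertex $u$, distinguish one incident edge $e_u$. The *fibre* $F_u$ is a copy of the space of vectors over $\mathbb Z/2$ indexed by the other edges at $u$.

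A *charge* is a function $c$ from vertices to $\mathbb Z/2$. Under $c$, each $x\in F_u$ assigns a bit to every edge at $u$. The edge $e_u$ receives $c(u)$ plus the sum of the coordinates of $x$, and each other edge receives its own coordinate. Thus the bits sum to $c(u)$. For an edge $uv$, members of $F_u$ and $F_v$ are *compatible* if they assign it the same bit. A *section* chooses one member of each fibre, compatibly along all edges. Let $\delta_v$ be the charge equal to 1 only at $v$.

**(14) FACT:**

(a) There is a section under charge 0, and none under $\delta_v$.

(b) Compatibility is the same under 0 and $\delta_v$, except for pairs meeting $F_v$.

(c) For each edge $uv$, there are translations of $F_u$ and $F_v$ which, with the identity on the other fibres, carry compatibility under $\delta_u$ to compatibility under $\delta_v$.

*Proof:* The zero vectors form a section under charge 0. In any section each edge bit is counted twice, so the charges sum to 0. This gives (a), and (b) is immediate. For (c), translate $F_u$ by the unit vector of $uv$ if $uv\ne e_u$, and by 0 otherwise. Treat $F_v$ likewise. Together with the change of charge, this reverses the bit of $uv$ at both ends and alters no other bit. ∎

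### 6.5 Proof of Proposition (5)

Suppose that $H$ has a path decomposition with bags of size at most $k+1$. Order its elements by the first bag in which they occur. A *trial* draws one individual for each element in this order, and retains it as long as the element has a neighbor yet to be drawn. When the individual for $u$ is drawn, all elements under inspection lie in the first bag containing $u$. So the trial has span $k$.

Each tuple in a relation of $H$ is inspected when its last element is drawn. The trial therefore determines whether the draws form a homomorphism. If $[H]$ is true, this happens with positive probability.

Now let $\theta$ have width at most $k$. A finite-state scientist cycles through trials for the relevant structures $H$, and treats $[H]$ as true once one of its trials has succeeded. Almost surely she eventually evaluates $\theta$ correctly.

For the converse, note that $[H]$ is equivalent to the conjunction of the sentences for the cores of the components of $H$. So we can express $\theta$ as a Boolean combination of $[H_1],\dots,[H_r]$, with each $H_j$ a connected core and $r$ least. We show that span $k$ is insufficient if some $H=H_j$ has pathwidth greater than $k$. This proves the remaining assertions.

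By minimality there are structures $\mathcal U,\mathcal U'$ that disagree on $\theta$ and agree on all $[H_i]$ with $i\ne j$. They must disagree on $[H]$, say $\mathcal U\not\models[H]$ and $\mathcal U'\models[H]$.

Form the fibres over the graph of $H$. For a charge $c$, define a structure $H^c$ on their union as follows. A tuple satisfies a relation if its projection satisfies that relation in $H$, its entries in the same fibre are equal, and its entries in different fibres are compatible. Projection is a homomorphism $H^c\to H$.

By (14)a, $H$ maps into $H^0$. It does not map into $H^{\delta_v}$. For if $g$ were such a homomorphism, its composition with projection would be an automorphism $\alpha$ of the core $H$, and $g\circ\alpha^{-1}$ would be a section.

Let $\mathcal S$ be the disjoint union of $\mathcal U$ and $H^0$, and let $\mathcal S_v$ be that of $\mathcal U$ and $H^{\delta_v}$. If $i\ne j$ and $H_i$ maps into some $H^c$, then it maps into $H$, hence into $\mathcal U'$, hence into $\mathcal U$. Since the $H_i$ are connected, $\mathcal S$ agrees with $\mathcal U'$, and $\mathcal S_v$ with $\mathcal U$, on all of $[H_1],\dots,[H_r]$. So $\mathcal S$ and $\mathcal S_v$ disagree on $\theta$.

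Choose $P\in\mathbf P$ constant on each fibre, and give the members of $F_u$ site $u$. By (13) and (14), the two structures have the same $k$-profile. No scientist of span $k$ succeeds in both. ∎

### 6.6 The theory for Theorem (7)

Fix $K\ge1$. Let $G$ be the complete graph on $V=\{0,\dots,K+1\}$. Its pathwidth is $K+1$, and each of its fibres is a copy of $(\mathbb Z/2)^K$.

Let $A_0,A_1\subseteq N$ be any $\Sigma^1_1$ sets. From their indices we can compute arithmetical formulas $\psi_b$ with
$$A_b=\{n\mid \psi_b(n,Y)\text{ for some }Y\subseteq N\}.$$

The vocabulary has the following symbols, where $v\in V$ and $1\le j\le K$.

- One-place: $Num$, $Zero$, $Mark$, $F_v$.
- Two-place: $<$, $Succ$, $Pow$, $R$, $Idx$, $Lev_v$, $Step_j$, $Tag$, $Anc$.
- Three-place: $Plus$, $Times$, $Coord_j$.

To make it binary, we treat each three-place atom $S(x_1,x_2,x_3)$ as an abbreviation for $\exists w\,(S'(w)\wedge\bigwedge_{l\le3}\pi_l(w,x_l))$, with new symbols $S',\pi_1,\pi_2,\pi_3$. We call $w$ a *code* of the instance.

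Members of $Num$ are *numbers*. For a number $i\ge1$, the *level* $W(v,i)$ is $\{x\mid Lev_v(i,x)\}$. We read $Tag(x,y)$ as "$y$ is a tag of $x$," and $Anc(x,y)$ as "$y$ is an ancestor of $x$." Put
$$\theta\;=\;\exists x_0\dots x_{K+1}\Big(\bigwedge_v F_v(x_v)\wedge\bigwedge_{u\ne v}R(x_u,x_v)\Big).$$
Let $\hat Y(i)$ say that there are $K+2$ pairwise $R$-related individuals $x$ with $Idx(i,x)$.

**(15) DEFINITION:** $T(A_0,A_1)$ is the finite theory asserting the following.

(a) The numbers are linearly ordered by $<$. $Zero$ holds of exactly the least number, which exists. $Succ$ is the graph of an immediate successor function on the numbers. $Plus$, $Times$ and $Pow$ are graphs of functions on the numbers that obey the recursion equations for addition, multiplication and $a\mapsto2^a$. $Mark$ holds of exactly one number.

(b) Each $F_v$ has exactly $2^K$ members. Each level $W(v,i)$ is nonempty. Each of its members has exactly one tag, and this tag lies in $F_v$.

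(c) For each $x\in W(v,i)$, the conditions $Coord_j(x,y,a_j)$ define a bijection $y\mapsto(a_1,\dots,a_K)$ from $W(v,i)$ onto the $K$-tuples of numbers below $2^i$. Under this bijection, the unique $Step_j$-successor of a member of the level is obtained by adding 1 modulo $2^i$ to coordinate $j$. Two members have the same tag just in case their coordinate tuples are congruent modulo 2. (Congruence is expressed with quantifiers bounded by $2^i$.)

(d) No individual has two ancestors in the same level. If $1\le i\le i'$, each member of $W(v,i')$ has an ancestor in $W(v,i)$.

(e) For $b=0,1$: if $\theta^b$ holds, then the marked number $n$ satisfies $\psi_b(n,\hat Y)$, where the quantifiers of $\psi_b$ range over numbers.

By (a), the numbers of any model begin with a copy of $N$ carrying the usual operations. Call the model *standard* if it has no other numbers. By (e), the marked number of a standard model of $\theta^b$ lies in $A_b$.

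### 6.7 What span $K$ cannot see

**(16) LEMMA:** There are a computable $P\in\mathbf P$ and uniformly computable points $\lambda_n\in Q_K$, depending only on $K$ and $n$, with the following property. Whenever $n\in A_b$, some model $\mathcal S$ of $T(A_0,A_1)\cup\{\theta^b\}$ is such that $(\mathcal S,P)$ has $K$-profile $\lambda_n$. The distribution $P$ is the same for all $n$.

*Proof:* We define structures $\mathcal S(n,b,Y)$, for $n\in N$, $b\in\{0,1\}$ and $Y\subseteq N$. They share a domain, which is the disjoint union of:

- the numbers $N$;
- the *main gadget*, consisting of the fibres $F_v$ over $G$;
- for each $i\in N$, an *auxiliary gadget*, which is another copy of these fibres and whose members are exactly the $x$ with $Idx(i,x)$;
- for each $v\in V$ and $i\ge1$, a copy $W(v,i)$ of $(\mathbb Z/2^i)^K$;
- one code for each instance of a three-place relation.

Arithmetic is standard and $n$ is marked. On $W(v,i)$, the relation $Step_j$ adds the $j$th unit vector, and $Tag$ is reduction modulo 2 into $F_v$. For $x,y$ in the same level, $Coord_j(x,y,a)$ holds when $a$ is the least nonnegative residue of $y_j-x_j$. The ancestors of a member of $W(v,i')$ are its reductions in the levels $W(v,i)$ with $i\le i'$.

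The relation $R$ is compatibility within each gadget. The main gadget has charge 0 if $b=1$, and $\delta_0$ otherwise. Auxiliary gadget $i$ has charge 0 if $i\in Y$, and $\delta_0$ otherwise. Within a gadget, $K+2$ pairwise compatible individuals are the same thing as a section. So by (14)a, $\theta^b$ is true and $\hat Y$ defines $Y$. Thus $\mathcal S(n,b,Y)$ satisfies (15) whenever $\psi_b(n,Y)$ holds.

Partition the domain into finite blocks. Each fibre is a block, each level is a block, and the codes for $Coord_j$ on a given level form a block. The remaining blocks are singletons. Enumerate the blocks recursively, and let $P$ spread probability $2^{-r}$ evenly over the $r$th, for $r\ge1$. We claim that the $K$-profile of $(\mathcal S(n,b,Y),P)$ depends on neither $b$ nor $Y$.

For $b$, give site $v$ to the members of $F_v$, of all levels $W(v,i)$, and to the codes for the relations $Coord_j$ on these levels. A translation of $F_v$ by a vector of 0's and 1's extends to each $W(v,i)$, as translation by the same vector, and thence to the codes. This extension preserves $P$, the sites, and every relation other than $R$. So (14) supplies the hypotheses of (13), and the profile is independent of $b$.

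For $Y$, apply (13) to a single auxiliary gadget, giving sites only to its members. This shows that changing one bit of $Y$ preserves the profile. So all finite $Y$ give the same profile. For arbitrary $Y$, replacing $Y$ by $Y\cap\{0,\dots,i\}$ changes the coordinate of a record of length $t$ by at most $t$ times the total probability of the auxiliary gadgets beyond $i$. This bound tends to 0 as $i$ grows, which proves the claim.

Let $\lambda_n$ be the common profile. It can be computed to any precision from the uniformly recursive structure $\mathcal S(n,1,\emptyset)$, by summing over sufficiently many blocks. ∎

### 6.8 What span 1 can see

**(17) LEMMA:** If $A_0\cap A_1=\emptyset$, then $mod(T(A_0,A_1))$ is $\{\theta,\neg\theta\}$-solvable on $\mathbf P$ with span 1.

The proof occupies this subsection. A *pair* now means an arbitrary model $\mathcal S$ of $T(A_0,A_1)$ together with an arbitrary $P\in\mathbf P$, and *profile* means 1-profile.

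The *mass* $m(x)$ of an individual is the probability of the set of individuals having $x$ as an ancestor. By (15)d, the masses on any level sum to at most 1. Call a pair *flat* if there is $v\in V$ such that $m(x)\le2^{-i}$ for all standard $i\ge1$ and all $x\in W(v,i)$.

**(18) FACT:** The model in a flat pair is standard.

*Proof:* Suppose that $i'$ is a nonstandard number. Given $v$, choose $y\in W(v,i')$. For every standard $i\ge1$, the ancestor of $y$ in $W(v,i)$ has mass at least $P(y)$. This exceeds $2^{-i}$ for large $i$. ∎

We next describe the measurements available at span 1. A *route* is a sequence
$$\rho=(q_0,\beta_1,q_1,\dots,\beta_r,q_r),$$
where the $q_t$ are real polynomials in one variable and the *steps* $\beta_t(x,y)$ are quantifier-free formulas. Polynomials that we leave unspecified are the constant 1. A *realization* of $\rho$ is a sequence $x_0,\dots,x_r$ such that all $\beta_t(x_{t-1},x_t)$ hold and all $q_t(m(x_t))$ are nonzero. The route *names* an individual if it has a realization and every realization ends at that individual. The *shape* of a route consists of its steps and bounds on the degrees of its polynomials.

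**(19) FACT:** There is a function $val(\rho,\lambda)$, defined for all routes $\rho$ and all $\lambda\in Q_1$, with the following properties.

(a) For each shape, $val$ is jointly continuous in $\lambda$ and the coefficients of the polynomials.

(b) If $\lambda$ is the profile of a pair, then
$$val(\rho,\lambda)=\sum\ \prod_{t=0}^r P(x_t)\,q_t(m(x_t))^2,$$
where the sum is over sequences satisfying all the steps. In particular, the value is positive if $\rho$ has a realization, and is 0 otherwise.

*Proof:* Expand the squares in the displayed sum. The result is a linear combination, with coefficients polynomial in those of the $q_t$, of sums $\sum\prod_tP(x_t)m(x_t)^{a_t}$.

Each such sum is the probability that the following procedure passes all its checks. Draw $x_0$. While holding it, draw $a_0$ individuals one at a time, checking that each has $x_0$ as an ancestor. Then draw $x_1$, check $\beta_1(x_0,x_1)$, release $x_0$, and continue in the same way.

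The procedure has span 1, so this probability is a finite sum of coordinates of $\lambda$, the choice of coordinates depending only on the steps and the $a_t$. Use the resulting expression to define $val$ on all of $Q_1$. ∎

Let $\nu_i$ be the route consisting of the step $x=y\wedge Zero(x)$ followed by $i$ steps $Succ(x,y)$. In every pair it has exactly one realization, which ends at the number $i$.

**(20) FACT:** There are a closed set $Z\subseteq Q_1$ and open sets $M_n\subseteq Q_1$ such that the profile of a pair lies in $Z$ just in case the pair is flat, and lies in $M_n$ just in case $n$ is marked.

*Proof:* For $M_n$, append the step $x=y\wedge Mark(x)$ to $\nu_n$, and require positive value.

For $Z$, let $\rho(v,i,a)$ be $\nu_i$ followed by the step $Lev_v(x,y)$, with final polynomial $z^a$. Its value in a pair is
$$c_i\sum_{x\in W(v,i)}P(x)\,m(x)^{2a},$$
where $0<c_i\le1$ and $c_i$ does not depend on $a$. If every mass on the level is at most $2^{-i}$, the value is at most $2^{-2ia}$ for all $a$. If some mass is larger, this inequality fails for large $a$. So we may take
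$$Z=\bigcup_{v\in V}\ \bigcap_{i,a\ge1}\{\lambda\mid val(\rho(v,i,a),\lambda)\le2^{-2ia}\}.\qquad∎$$

The next fact turns the failure of flatness into access to the main gadget.

**(21) FACT:** In a pair that is not flat, every member of every $F_v$ is named by some route.

*Proof:* Fix $v$. Some standard level $W=W(v,i)$ has a member of mass greater than $2^{-i}$. By (15)c, identify $W$ with $\Gamma=(\mathbb Z/2^i)^K$. Consider the group of periods of the mass function,
$$\Pi=\{g\in\Gamma\mid m(z+g)=m(z)\text{ for all }z\in\Gamma\}.$$
An entire coset of $\Pi$ consists of individuals of mass greater than $2^{-i}$. Since the masses on $W$ sum to at most 1, we have $|\Pi|<2^i$. A member of $\Gamma$ with an odd coordinate has order $2^i$. Hence $\Pi\subseteq2\Gamma$, and members of $W$ that differ by a period have the same tag.

The $2^K$ cosets of $2\Gamma$ have distinct tags, so every member of $F_v$ is the tag of some $x\in W$. Fix such an $x$. Choose a sequence $0=z_0,z_1,\dots,z_r=0$ that visits all of $\Gamma$, each term being obtained from the preceding one by adding a unit vector. For each $t$, choose a polynomial $q_t$ that is nonzero at $m(x+z_t)$ and vanishes at every other value taken by $m$ on $W$.

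Our route follows $\nu_i$ and enters $W$ by $Lev_v$. It then takes the steps $Step_j$ corresponding to $z_0,\dots,z_r$, with the polynomials $q_0,\dots,q_r$ at these positions. It ends with the step $Tag$.

Entering $W$ at $x$ gives a realization. If a realization enters at $x'$, then $m(x'+z)=m(x+z)$ for all $z\in\Gamma$, so $x'-x\in\Pi$. This realization ends at the tag of $x'$, which equals the tag of $x$. ∎

**(22) FACT:** There are $F_\sigma$ sets $L_0,L_1\subseteq Q_1$ with the following properties.

(a) If the profile of a pair lies in $L_b$, its model satisfies $\theta^b$.

(b) If a pair is not flat and its model satisfies $\theta^b$, its profile lies in $L_b$.

*Proof:* Let $\langle\rho,\beta,\rho'\rangle$ denote the value at $\lambda$ of the route that follows $\rho$, takes the step $\beta$, and then follows $\rho'$ backwards. In a pair, this value is positive just in case $\beta$ holds between the endpoints of some realizations of $\rho$ and $\rho'$.

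Let $L_b$ consist of those $\lambda$ for which there are routes $\rho_{v,a}$, with $v\in V$ and $1\le a\le2^K$, such that:

1. $\langle\rho_{v,a},\ x=y\wedge F_v(x),\ \rho_{v,a}\rangle>0$ and $\langle\rho_{v,a},\ x\ne y,\ \rho_{v,a}\rangle=0$ for all $v,a$;
2. $\langle\rho_{v,a},\ x\ne y,\ \rho_{v,a'}\rangle>0$ whenever $a\ne a'$;
3. $b=1$ if and only if there is a choice $(a_v)_{v\in V}$ with $\langle\rho_{u,a_u},R(x,y),\rho_{v,a_v}\rangle>0$ for all $u\ne v$.

In a pair, conditions 1 and 2 say that the routes $\rho_{v,a}$ name the $2^K$ members of $F_v$. Condition 3 then says that $\theta^b$ is true. This proves (a), and (b) follows from (21).

Now fix the shapes of the routes. By (19)a, the conditions define a finite Boolean combination of open subsets of $Q_1\times\mathbb R^d$, where $d$ is the number of coefficients. Such a set is $F_\sigma$ in a $\sigma$-compact metric space, and is therefore $\sigma$-compact. So is its projection to $Q_1$. There are countably many choices of shapes, so $L_b$ is $F_\sigma$. ∎

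To finish the proof of (17), put
$$U_b=L_b\cup\bigcup_{n\in A_b}(Z\cap M_n).$$
This set is $F_\sigma$. Consider a pair whose model satisfies $\theta^b$, and let $\lambda$ be its profile. By (22)a, $\lambda\notin L_{1-b}$.

If the pair is not flat, then $\lambda\in L_b$ and $\lambda\notin Z$. If it is flat, its model is standard by (18). Its marked number then lies in $A_b$, and hence outside $A_{1-b}$. In both cases, $\lambda\in U_b$ and $\lambda\notin U_{1-b}$. Lemma (11) now yields the scientist. ∎

### 6.9 Proof of Theorem (7)

Take the vocabulary and $\theta$ from Section 6.6, and $P$ from (16). Given a hyperarithmetical $B$, let $A_1$ be its third Turing jump $B'''$, and let $A_0=N-A_1$. Both sets are $\Sigma^1_1$. Put $T=T(A_0,A_1)$.

Clause (a) is Lemma (17). Clause (b) follows from Proposition (5), since $\theta$ is $[H]$ for a structure $H$ with $K+2$ elements.

For (c), suppose that $\Psi$ has span $K$, is partial recursive in $B$, and $X$-solves $mod(T)$ on $P$ with positive probability. Let $p(n,b,s,t)$ be the probability, under the profile $\lambda_n$, that $\Psi$ conjectures $\theta^b$ throughout rounds $s,\dots,t$.

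By (16), if $n\in A_b$ then under $\lambda_n$ she converges to $\theta^b$ with positive probability and to $\theta^{1-b}$ with probability 0. Since $A_0$ and $A_1$ are complementary,
$$n\in A_b\iff\exists s\ \forall t\ge s\ \ p(n,b,s,t)>2^{-s}.$$

The number $p(n,b,s,t)$ is a sum of uniformly computable coordinates of $\lambda_n$, over a set of records that is uniformly enumerable in $B$. So the strict inequality is $\Sigma^0_1$ in $B$. Both $A_0$ and $A_1$ are therefore $\Sigma^0_3$ in $B$. By Post's theorem, $B'''$ is recursive in $B''$, which is impossible. ∎

### 6.10 Proofs of Propositions (9) and (10)

We use two results from effective descriptive set theory.

- If disjoint $\Sigma^1_1$ subsets of a recursively presented Polish space can be separated by an $F_\sigma$ set, then they can be separated by a set that is $\Sigma^0_2$ in a hyperarithmetical oracle [Louveau, 1980].
- The $\Pi^1_1$ relations are closed under existential quantification over hyperarithmetical functions (Kleene; see [Moschovakis, 2009, 4D.3]).

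For (9), the sets $\Lambda_b\subseteq Q_k$ are $\Sigma^1_1$. Indeed, $\lambda\in\Lambda_b$ asserts the existence of $\mathcal S$ and $P$ such that $\mathcal S\models T\cup\{\theta^b\}$, $P\in\mathbf P$, and $\lambda$ is their profile. The first condition is $\Delta^1_1$ and the others are arithmetical. By (11), each $\Lambda_b$ is separated from the other by an $F_\sigma$ set. By Louveau's theorem, the two separating sets can be taken $\Sigma^0_2$ in one hyperarithmetical oracle. The last sentence of (11) gives the required scientist. ∎

For (10), the assertion that a total $\Psi$ has span $k$ and $\{\theta,\neg\theta\}$-solves $mod(T)$ on $\mathbf P$ is $\Pi^1_1$ in $(\Psi,T,\theta)$. This is because it quantifies universally over $\mathcal S$ and $P$, and almost sure convergence is arithmetical in $\Psi,\mathcal S,P$. By (9), it suffices to look for hyperarithmetical $\Psi$. So the set in question is $\Pi^1_1$ by Kleene's theorem.

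For hardness, let $A$ be a complete $\Sigma^1_1$ set, and take $K=k$. Given $n$, put $A_0=A_1=A\cap\{n\}$. The finite theory $T(A_0,A_1)$ can be computed from $n$. If $n\notin A$, its class of models is $\{\theta,\neg\theta\}$-solvable on $\mathbf P$ with span 1, by (17). If $n\in A$, then (16) provides a model of the theory satisfying $\theta$ and another satisfying $\neg\theta$, with the same $k$-profile under $P$. No scientist of span $k$ succeeds in both. This reduces $N-A$ to solvability with span $k$. ∎
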